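# SHARP LIMITS ON THE MULTIPLIER CONDITIONS FOR SEARCH WITH AN INFINITE HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stromquist and Stone's multiplier conditions characterize the plans that minimize the mean time to complete a search with a finite horizon. We determine how far this extends to an infinite horizon, for discrete time and exponential detection. Even with two cells, a plan can have a finite mean, satisfy the conditions, and miss the optimum by an arbitrarily large factor. Among plans that satisfy the conditions and have a finite mean, the distribution of the detection time $\tau$ guarantees optimality in every problem if and only if $E[\tau\log\tau]<\infty$. With $J\ge2$ cells of equal, constant sweep width, every such plan that is not optimal has $E(\tau-N)^+\ge cJ^{-\log^*N}$ for some $c>0$, where $\log^*$ is the iterated logarithm. This order is attained. For Markov targets, not necessarily homogeneous in time, the sharp base is $J-1$ when $J\ge3$, and all such plans are optimal when $J=2$.

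## 1. Introduction

We study the problem of minimizing the mean time to detect a moving target when the search continues until the target is found. Time is discrete, effort is divisible, and the detection function is exponential. Our question is whether a plan that satisfies the usual multiplier conditions must be optimal.

For a finite horizon the answer is yes. Brown [1] and Stone [7] obtained necessary and sufficient conditions for maximizing the probability of detection, and Stone et al. [8] treated mean time. Stromquist and Stone [9] derived these results from two theorems on functionals whose Gateaux differential has a kernel. They also bounded the distance of a plan from optimality. Washburn [10] extended the accompanying algorithms to a larger class of objectives.

The mean-time example in [9, §4] is formulated with a horizon that may be infinite, but its kernel is computed only for a finite horizon. The formula still makes sense for any plan with a finite mean, and the mean is still a convex function of the plan. Call a plan *critical* if it has a finite mean and satisfies the resulting conditions. A formal application of the bound in [9, Lemma 2] would certify every critical plan as optimal.

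We show that this conclusion is false and find what must be added to make it true. Let $\tau$ be the detection time.

* A critical plan with $E[\tau\log\tau]<\infty$ is optimal (Theorem 2). *Every* distribution with a finite mean and $E[\tau\log\tau]=\infty$ belongs to a nonoptimal critical plan in some problem with countably many cells (Theorem 4).
* With $J\ge2$ cells of equal, constant sweep width, a plan is optimal if and only if it is critical and $J^{\log^*N}E(\tau-N)^+\to0$ (Theorem 3). Boundedness of this sequence is not enough (Theorem 6).
* For Markov targets the same test holds with base $J-1$, and it is again sharp when $J\ge3$. When $J=2$ it is satisfied automatically.
* Critical plans can be arbitrarily poor even with two identical cells and a target motion whose law is invariant under time shifts (Theorem 7).

Theorems 3 and 6 also give the exact bases for unequal sweep widths. None of this contradicts [9], whose theorems require a real-valued functional and a kernel formula valid in every feasible direction. The examples show that control over all changes confined to finitely many periods cannot replace those hypotheses.

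It is well known in economics that first-order conditions over an infinite horizon may need a transversality condition; see Malinvaud [5] and Weitzman [11]. Theorem 1 and the first inequality in (8) are standard arguments adapted to search. The chain of postponements in Theorem 4 is modeled on Samuelson's transfers between generations [6] and the related inefficiency studied by Cass [2]. Its weights are reminiscent of the size-biasing used for $L\log L$ criteria in [4]. Theorem 7 uses a generalized Morse sequence in the sense of Keane [3]. To our knowledge, the thresholds and the search problems attaining them are new.

Our finite-cell Markov examples are not homogeneous in time, and the shift-invariant example is not ergodic. We do not decide whether finite-cell examples with either of these additional properties exist.

## 2. Necessary conditions

Let $(Y,\nu)$ be a $\sigma$-finite measure space. The target follows a process $X_0,X_1,\dots$ in $Y$, and $X_t$ has density $p_t$. When $Y$ is countable, its points are called cells and $\nu$ is counting measure. The sweep width is a measurable function $W(y,t)\in[0,\infty)$.

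A *plan* is a measurable $\psi\ge0$ with $\int\psi(y,t)\,d\nu(y)=1$ for every $t$. General costs and budgets can be absorbed into $W$, and spending unused effort does no harm. For a given plan put

$$z_t=W(X_t,t)\psi(X_t,t),\qquad \zeta_t=\sum_{u=0}^t z_u,\qquad S_u=\sum_{t\ge u}e^{-\zeta_t},$$

with $\zeta_{-1}=0$. We call $z_t$ the *exposure* at time $t$. The detection time $\tau$ is described by

$$Q_t=\Pr\{\tau>t\}=Ee^{-\zeta_t},\qquad R_u=E(\tau-u)^+=\sum_{t\ge u}Q_t=ES_u .$$

The mean is $M[\psi]=R_0$, and a plan is *optimal* if it minimizes $M$. Primed quantities refer to a second plan $\psi'$.

With an infinite horizon, the kernel of [9, §4] becomes

$$d(\psi,y,u)=p_u(y)W(y,u)E[S_u\mid X_u=y].\tag{1}$$

The plan $\psi$ is *critical* if $M[\psi]<\infty$ and there are finite numbers $\lambda(u)$ such that, for every $u$ and almost every $y$,

$$d(\psi,y,u)\le\lambda(u),\quad\text{with equality if }\psi(y,u)>0.\tag{2}$$

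Integrating (2) against $\psi'$ and against $\psi$ gives

$$E[z'_uS_u]\le\lambda(u)=E[z_uS_u].\tag{3}$$

**THEOREM 1.** *A plan with a finite mean is critical if and only if its mean cannot be reduced by changing it at finitely many times. In particular, an optimal plan with a finite mean is critical.*

**PROOF.** By convexity,

$$e^{-\zeta_t}-e^{-\zeta'_t}\le e^{-\zeta_t}(\zeta'_t-\zeta_t).\tag{4}$$

Suppose that $\psi$ is critical and that $\psi'$ agrees with it from time $N$ on. Summing (4) gives $S_0-S'_0\le\sum_{u<N}(z'_u-z_u)S_u$. Hence $M[\psi]\le M[\psi']$ by (3).

For the converse we use the exchange argument of [9]. Fix $u$, and let $g(y)=p_u(y)E[S_u\mid X_u=y]$. Then $g$ is integrable and $d=Wg$. Let $\lambda(u)$ be the essential infimum of $d$ on $\{\psi(\cdot,u)>0\}$.

If (2) fails, there are a number $v$ and sets $A,B$ of positive measure such that $d>v$ on $A$, while $d<v$ and $\psi>0$ on $B$. Shrink the sets so that their measures are finite, $W$ is bounded on both, and $\psi$ is bounded away from zero on $B$. Put $h=1_A/\nu(A)-1_B/\nu(B)$. For small $\epsilon>0$, adding $\epsilon h$ to $\psi(\cdot,u)$ produces a plan and changes the mean by

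$$\int g\,(e^{-\epsilon Wh}-1)\,d\nu=-\epsilon\int Wgh\,d\nu+O(\epsilon^2)<0.\qquad∎$$

## 3. Sufficient conditions and lower bounds

Some of our statements assume that, for a constant $\alpha>0$,

$$\int_Y\frac{d\nu(y)}{W(y,t)}\le\frac1\alpha\qquad\text{for all }t.\tag{5}$$

This holds, for example, in a region of finite area where $W$ is bounded away from zero. Under (5), the plan $\psi^\circ$ proportional to $1/W$ gives exposure at least $\alpha$ at every time. Thus $M[\psi^\circ]\le1/(e^\alpha-1)$.

**THEOREM 2.** *A critical plan with $E[\tau\log\tau]<\infty$ is optimal. If (5) holds, every optimal plan is critical and satisfies $R_N\le e^{-\alpha N}R_0$. Hence, under (5), a plan is optimal if and only if it is critical and $E[\tau\log\tau]<\infty$.*

**PROOF.** Let $\psi$ be critical. Changing the order of summation gives

$$\sum_{u<N}z_uS_u=\sum_{t<N}\zeta_te^{-\zeta_t}+\zeta_{N-1}S_N,\tag{6}$$

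and similarly $\sum_{u<N}z'_uS_u\ge\sum_{t<N}\zeta'_te^{-\zeta_t}$. All these terms are integrable by (3). The inequality $(x-c)e^{-x}\le e^{-c}$, with $c=2\log(t+1)$, gives

$$E[\zeta_te^{-\zeta_t}]\le2Q_t\log(t+1)+(t+1)^{-2}.\tag{7}$$

From (3), (4) and (6),

$$\sum_{t<N}(Q_t-Q'_t)\le E[\zeta_{N-1}S_N]\le\sum_{t\ge N}E[\zeta_te^{-\zeta_t}].\tag{8}$$

Now $\sum_tQ_t\log(t+1)=E\log(\tau!)\le E[\tau\log\tau]$. If this is finite, the right side of (8) tends to zero by (7), and $M[\psi]\le M[\psi']$.

Next assume (5), and let $\psi$ be optimal. Its mean is finite, so it is critical. Switching to $\psi^\circ$ after time $u$ cannot improve it. Therefore

$$R_{u+1}\le\frac{Q_u}{e^\alpha-1}=\frac{R_u-R_{u+1}}{e^\alpha-1},$$

which gives $R_{u+1}\le e^{-\alpha}R_u$. ∎

For the rest of this section let $Y=\{1,\dots,J\}$, with $J\ge2$ and sweep widths $W(y)>0$ that do not depend on time. Define

$$\alpha=\Big(\sum_y\frac1{W(y)}\Big)^{-1},\qquad\beta=\max_yW(y),\qquad\kappa=\frac\beta\alpha.\tag{9}$$

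Then $\kappa\ge J$, with equality exactly when the sweep widths are equal. We treat two cases together:

* (a) the target motion is arbitrary, and $\rho=\kappa$;
* (b) the motion is a Markov chain on $Y$, possibly with time-dependent transitions, and $\rho=\kappa-1$.

The next lemma shows that, up to a small error, a critical plan needs a very long time to reduce $R_N$ by more than the factor $\rho$.

**LEMMA 1.** *Let $\psi$ be critical. In either case there is a constant $C$ such that, for all large $N$,*

$$R_L\ge\frac{R_N}{\rho}-\frac C{\sqrt N},\qquad\text{where }L=\lceil e^{\sqrt N}\rceil.$$

**PROOF.** Write $M=M[\psi]$. Implied constants may depend on $M$, $J$ and $W$. Taking $\psi'=\psi^\circ$ in (3) gives

$$\lambda(u)\ge\alpha R_u.\tag{10}$$

Let $A$ be the event $\{\zeta_{N-1}\ge5\log L\}$, and put $F_t=E[S_t;A]$. Since $\zeta_{N-1}\le\beta N$, relations (10), (3), (6) and (7) give

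$$\alpha NR_N\le\sum_{u<N}\lambda(u)\le2M\log N+2+5M\log L+\beta NF_N.$$

Thus $F_N\ge R_N/\kappa-O(N^{-1/2})$. On $A$ we have $e^{-\zeta_t}\le L^{-5}$ for all $t\ge N-1$. Consequently

$$F_t\ge F_N-L^{-3}\ge R_N/\kappa-O(N^{-1/2})\qquad\text{for }N\le t\le L^2.\tag{11}$$

Since $R_L\ge F_L$, this proves case (a).

In case (b), put $U_t(y)=E[e^{-\zeta_{t-1}};X_t=y]$. Call a time $t$ *active* if some cell $y$ has both $\psi(y,t)>0$ and $U_t(y)\ge L^{-4}$. At any other time, $Q_{t-1}-Q_t\le JL^{-4}$. Let $s$ be the last active time in $(N,L^2]$, or let $s=N$ if there is none. Then

$$Q_s\le Q_{L^2}+JL^{-2}\le(M+J)L^{-2}.$$

If $s<L$, then $R_s-R_L\le LQ_s$. If $s\ge L$, then $R_s\le R_L$. In either event,

$$R_L\ge R_s-(M+J)/L.\tag{12}$$

If $s=N$, this proves the lemma because $\kappa-1\ge1$.

Otherwise let $y$ be a cell that makes $s$ active, and put $g=E[S_s;X_s=y]$. By (2) and (10),

$$g=\lambda(s)/W(y)\ge R_s/\kappa.$$

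Write $S_s=e^{-\zeta_{s-1}}V$, where $V$ depends only on $X_s,X_{s+1},\dots$, and let $v=E[V\mid X_s=y]$. The event $A$ is determined before time $s$. The Markov property therefore gives $g=U_s(y)v$ and

$$E[S_s;A,X_s=y]=E[e^{-\zeta_{s-1}};A,X_s=y]\,v\le L^{-5}v\le g/L\le M/L.$$

Integrating $S_s$ over $A\cup\{X_s=y\}$ and using (11), we obtain

$$R_s\ge F_s+g-M/L\ge\frac{R_N}\kappa+\frac{R_s}\kappa-O(N^{-1/2}).$$

Hence $R_s\ge R_N/(\kappa-1)-O(N^{-1/2})$, and (12) completes the proof. ∎

Let $e_0=1$ and $e_{k+1}=\exp(e_k)$. The iterated logarithm $\log^*x$ is the least $k$ with $e_k\ge x$.

**THEOREM 3.** *In case (a) or (b), every critical plan that is not optimal satisfies*

$$R_N\ge c\,\rho^{-\log^*N}\qquad\text{for all }N,\tag{13}$$

*for some $c>0$ depending on the problem and the plan. Consequently the following are equivalent:*

1. *$\psi$ is optimal;*
2. *$\psi$ is critical and $R_N=O(e^{-\alpha N})$;*
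3. *$\psi$ is critical and $E[\tau\rho^{\log^*\tau}]<\infty$;*
4. *$\psi$ is critical and $\rho^{\log^*N}R_N\to0$.*

*For a Markov target in two cells of equal, constant sweep width, every critical plan is optimal.*

**PROOF.** Let $\psi$ be critical and not optimal. If $R_N\le N^{-1/4}$ for all large $N$, then $Q_{2N}\le R_N/N=O(N^{-5/4})$. This would give $E[\tau\log\tau]<\infty$, contrary to Theorem 2. We may therefore choose an arbitrarily large $N_0$ with $R_{N_0}>N_0^{-1/4}$.

Put $N_{k+1}=\lceil\exp\sqrt{N_k}\rceil$. For large $N_0$, Lemma 1 applies to every $N_k$, and $N_{k+1}\ge4\rho^2N_k$. Iterating the lemma gives

$$\rho^kR_{N_k}\ge R_{N_0}-C\sum_{j<k}\rho^{j+1}N_j^{-1/2}\ge N_0^{-1/4}-2C\rho N_0^{-1/2}.$$

Fix $N_0\ge256$ large enough that the right side is a positive number $c$. Then $N_{k+1}^{1/4}\ge\exp(N_k^{1/4})$, so $N_k\ge e_k$. For $k=\log^*N$ we have $N\le N_k$, and hence $R_N\ge R_{N_k}\ge c\rho^{-k}$. This is (13).

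Statement 1 implies 2 by Theorem 2, and 2 clearly implies 3. Statement 3 implies 4 because

$$\rho^{\log^*N}R_N\le E[\tau\rho^{\log^*\tau};\tau>N].$$

Statement 4 implies 1 by (13). In the last assertion $\rho=1$, so every critical plan satisfies 3. ∎

*Note.* There is thus a wide gap in the behavior of critical plans on finitely many cells. Either $R_N$ decays exponentially, or it decays more slowly than the reciprocal of every fixed iterate of the logarithm.

## 4. Examples

We now show that each threshold of §3 is sharp.

### *A prescribed distribution of the detection time*

In the first example, effort at each of a sequence of times goes to a new group of cells. A better plan makes each group wait for the effort intended for the next group. The first installment of effort is then free for another use.

**THEOREM 4.** *Let $\pi$ be a probability distribution on $\{0,1,\dots\}$ with finite mean $\mu$ and $\sum_s\pi_s\,s\log s=\infty$. Let $t_1$ be the least point of its support, and let $\epsilon>0$. There is a problem with a motionless target, countably many cells and time-dependent sweep widths in which a critical plan has detection time distribution $\pi$, while another plan has mean less than $t_1+\epsilon$.*

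Since $\mu>t_1$, the critical plan is not optimal when $\epsilon$ is small.

**PROOF.** Let $t_1<t_2<\cdots$ list the support of $\pi$. Compute $Q_t>0$ and $R_t$ from $\pi$. Choose $\Lambda_0$ so that $\mu e^{-\Lambda_0/\mu}<\epsilon/2$.

Successively choose disjoint finite subsets $G_1,G_2,\dots$ of the support, with $\min G_j>t_{j+1}$, such that

$$\sum_{s\in G_j}s\pi_s\le\min\Big\{\pi_{t_j},\ \frac{\epsilon\,2^{-j}}{t_{j+1}+1+\mu}\Big\}\tag{14}$$

and

$$\Lambda_j:=\frac14\sum_{s\in G_j}\pi_s(s-t_j+R_s)\log s\ \ge\ \Lambda_{j-1}.\tag{15}$$

To do so, take the part of the support in an interval $[n,n']$. Since $\mu<\infty$, a large $n$ gives (14) for every $n'$. Since $\sum\pi_ss\log s$ diverges, a large $n'$ then gives (15).

The cells are $0$ and the members of the sets $G_j$. We first specify a joint distribution of the cell and the detection time. For $s\in G_j$ let

$$\pi(s,t)=\frac{\pi_s}4\times\begin{cases}s-1,&t=t_j,\\1-Q_s,&t=s,\\\pi_t,&t>s,\\0,&\text{otherwise.}\end{cases}$$

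For fixed $t$, each of the first three kinds of entry sums over the cells to at most $\pi_t/4$. For the first kind this follows from (14). Give the remainder to cell $0$, so that $\pi(0,t)\ge\pi_t/4$ and the time marginal is $\pi$.

Put $q_t(y)=\sum_{v>t}\pi(y,v)>0$, and place the target in cell $y$ with probability $q_{-1}(y)$. Define

$$z_t(y)=\log\frac{q_{t-1}(y)}{q_t(y)},\qquad r_t(y)=\sum_{v\ge t}q_v(y),\qquad\lambda(t)=\sum_yr_t(y)z_t(y).$$

Here $0<r_t(y)\le\mu$, and the last sum has finitely many nonzero terms. Set

$$W(y,t)=\frac{\lambda(t)}{r_t(y)},\qquad\psi(y,t)=\frac{r_t(y)z_t(y)}{\lambda(t)}.$$

If $\lambda(t)=0$, then every $z_t(y)$ is zero, and we let $\psi(\cdot,t)$ be any allocation.

The exposure in cell $y$ is $z_t(y)$. Hence $q_t(y)$ is the probability that the target is in $y$ and undetected after time $t$, and $\tau$ has distribution $\pi$. Moreover $d(\psi,y,t)=W(y,t)r_t(y)=\lambda(t)$ in every cell, so $\psi$ is critical.

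For $s\in G_j$ we have

$$q_{-1}(s)=s\pi_s/4,\qquad z_{t_j}(s)=\log s,\qquad r_{t_j}(s)=\pi_s(s-t_j+R_s)/4.$$

Thus $\psi$ spends effort $\Lambda_j/\lambda(t_j)$ on $G_j$ at time $t_j$. Form $\psi'$ by withdrawing this effort, for every $j$, and spending it at the same time as follows.

For $j=1$, add it to cell $0$. The exposure there increases by $\Lambda_1/r_{t_1}(0)\ge\Lambda_0/\mu$.

For $j\ge2$, use it to give exposure $\log s$ to each $s\in G_{j-1}$. Since $r_t(s)$ decreases in $t$, this takes effort at most $\Lambda_{j-1}/\lambda(t_j)$, which is available by (15). Spend any surplus anywhere.

Times before $t_1$ contribute $t_1$ to $M[\psi']$. From $t_1$ on, cell $0$ contributes at most $\mu e^{-\Lambda_0/\mu}<\epsilon/2$. A cell $s\in G_j$ has recovered its lost exposure by time $t_{j+1}$, so it contributes at most

$$t_{j+1}q_{-1}(s)+r_{t_{j+1}}(s)\le(t_{j+1}+1+\mu)\,s\pi_s/4.$$

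By (14), these last contributions total at most $\epsilon/4$. ∎

The same $\pi$ also belongs to an optimal plan: take one cell with sweep width $\log(Q_{t-1}/Q_t)$ at time $t$. So when $E[\tau\log\tau]=\infty$, the distribution of $\tau$ cannot decide whether a critical plan is optimal.

### *Sweep widths bounded below*

Assumption (5) alone does not permit a weaker moment in Theorem 2. In this example and the next, time is divided into blocks $I_k=[L_{k-1},L_k)$ of lengths $\ell_k$, where $k\ge1$ and $L_0=0$.

**THEOREM 5.** *Let $\varphi:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\liminf_{t\to\infty}\varphi(t)/\log t=0$. There is a problem with a motionless target, two cells and time-dependent sweep widths $W\ge1$ in which a nonoptimal critical plan has $E[\tau\varphi(\tau)]<\infty$.*

**PROOF.** Give each cell probability $1/2$. In block $k$, one cell has sweep width $w_k\ge1$ and receives all the effort. The other has sweep width $1$. The cells exchange roles after every block.

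The accumulated exposure $x_k$ of the cell neglected in block $k$ satisfies $x_{k+1}=x_{k-1}+w_k\ell_k$, with $x_0=x_1=0$. Put

$$\ell_1=4,\qquad\ell_{k+1}=\lceil5e^{x_{k+1}}/w_k\rceil,\qquad\eta_k=L_{k+1}e^{-x_{k+1}}+L_ke^{-w_k}.$$

As $w_k\to\infty$ with the earlier choices fixed, $\eta_k=O(1/w_k)$ and eventually $L_{k+1}\le\exp(2\ell_kw_k)$. By the hypothesis on $\varphi$, we can choose $w_k$ so that $\varphi(L_{k+1})\eta_k\le2^{-k}$.

Then $4\le2M[\psi]\le4+\sum_k\eta_k\le5$. In block $k$, the neglected cell has $d\le M[\psi]\le5/2$. The searched cell has $d\ge w_k\ell_{k+1}e^{-x_{k+1}}/2\ge5/2$. Thus $\psi$ is critical. It is not optimal, since dividing the effort equally gives a mean of at most $1/(e^{1/2}-1)<2$.

Finally, $\Pr\{\tau=L_{k-1}\}\le e^{-x_{k-1}}$ and $\Pr\{L_{k-1}<\tau<L_k\}\le e^{-w_k}$. Therefore

$$E[\tau\varphi(\tau)]\le4\varphi(4)+\sum_k\varphi(L_{k+1})\eta_k<\infty.\qquad∎$$

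### *Finitely many cells*

The lower bound (13) is attained by a plan that never leaves one cell. Searching that cell always looks best at the margin, because a target missed there may later spend a very long time in cells that the plan ignores.

**THEOREM 6.** *Fix $J\ge2$ and any positive sweep widths independent of time, numbered so that $W(1)=\beta$. Consider case (a), or case (b) with $\kappa>2$. For every $K$ there is a target motion of the specified kind for which the plan that always puts all effort in cell $1$ is critical, has mean at least $K$, and satisfies*

$$R_N=O(\rho^{-\log^*N}).$$

*The plan $\psi^\circ$ has mean $1/(e^\alpha-1)$ regardless of $K$.*

**PROOF.** For $y\ne1$ put $\theta(y)=\beta/((\kappa-1)W(y))$. By (9), $\theta$ is a probability distribution. On an event $H_k$, the target spends block $k$ in a cell drawn from $\theta$, independently of everything else. We call this an *excursion*. Off $H_k$, it spends the block in cell $1$.

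In case (a), the events $H_k$ are disjoint and have probabilities $2^{-k}$.

In case (b), $H_1=H_3=\cdots$ has probability $1/2$, and $H_2=H_4=\cdots$ is its complement. This motion is Markov. Between blocks, a target in cell $1$ moves according to $\theta$, and any other target moves to cell $1$.

For $t\in I_k$, the number $q_k=E[e^{-\zeta_t};H_k]$ does not depend on $t$. In the two cases it is, respectively,

$$q_k=2^{-k}e^{-\beta L_{k-1}},\qquad q_k=\tfrac12e^{-\beta(\ell_{k-1}+\ell_{k-3}+\cdots)}.$$

Let $\gamma=1/(e^\beta-1)$. Choose an integer $\ell_1\ge2K$ with $e^{\beta\ell_1/2}\ge2\rho$. Since $q_{k+1}$ depends only on $\ell_1,\dots,\ell_k$, we may define

$$\ell_{k+1}=\Big\lceil\frac{q_k(\ell_k+\gamma)}{\rho\,q_{k+1}}\Big\rceil.\tag{16}$$

By induction,

$$2\rho\le e^{\beta\ell_k/2}\le q_k/q_{k+1}\le2e^{\beta\ell_k},\qquad\ell_{k+1}\ge2\ell_k.\tag{17}$$

Indeed, $q_k/q_{k+1}$ equals $2e^{\beta\ell_k}$ in case (a) and $\exp(\beta(\ell_k-\ell_{k-1}+\ell_{k-2}-\cdots))$ in case (b). The alternating sum lies between $\ell_k/2$ and $\ell_k$ by the induction hypothesis. The last inequality in (17) then follows from (16).

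Let $c_k=q_k\ell_k$, the contribution of excursions in block $k$ to the mean. By (16),

$$c_k+\gamma q_k\le\rho c_{k+1}\le c_k+\gamma q_k+\rho q_{k+1}.\tag{18}$$

By (17), $\sum_k\rho^kq_k<\infty$. Hence $\rho^kc_k$ is nondecreasing and bounded. Along every path, the times spent in cell $1$ contribute $\sum_{n\ge1}e^{-\beta n}=\gamma$ to $S_0$. Since $\rho>1$,

$$K\le c_1\le M[\psi]=\gamma+\sum_kc_k<\infty.$$

We next verify (2). For $u\in I_k$ and $y\ne1$,

$$d(\psi,1,u)=\beta E[S_u;H_k^c],\qquad d(\psi,y,u)=\frac{\beta}{\kappa-1}E[S_u;H_k].$$

So we must show that $E[S_u;H_k]\le(\kappa-1)E[S_u;H_k^c]$. Excursions in block $j$, together with the stays in cell $1$ that follow them, contribute at most $c_j+\gamma q_j\le\rho c_{j+1}$ to $ES_u$. In case (a), using $c_{j+1}\ge c_j/\kappa$, we get

$$E[S_u;H_k]\le\kappa c_{k+1}\le(\kappa-1)\sum_{j>k}c_j\le(\kappa-1)E[S_u;H_k^c].$$

In case (b) we get

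$$E[S_u;H_k]\le(\kappa-1)(c_{k+1}+c_{k+3}+\cdots)\le(\kappa-1)E[S_u;H_k^c].$$

Thus the plan is critical.

For $N\in I_k$ with $N\ge1$, counting excursions and times in cell $1$ separately gives

$$R_N\le\sum_{j\ge k}c_j+\gamma Q_{N-1}=O(\rho^{-k})+O(1/N).$$

By (16) and (17), $\ell_{k+1}\le e^{B\ell_k}$ for some constant $B$. Choose $D\ge2$ with $B+\log D\le D$. Then $D\ell_{k+1}\le\exp(D\ell_k)$, and $N<L_k\le D\ell_k$. It follows that $\log^*N\le k+O(1)$. Since also $\rho^{\log^*N}=O(N)$, the bound on $R_N$ follows. ∎

### *Motion invariant under time shifts*

The motions in Theorem 6 change at prescribed times. The failure persists when none of the data of the problem depends on the time origin.

**THEOREM 7.** *Let $Y$ consist of two cells, with $W\equiv1$. For every $K$ there are a strictly stationary process $X$ and a critical plan with mean at least $K$. Equal division of effort has mean less than $2$.*

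**PROOF.** Assume $K\ge12$, and put $c_k=K(2/3)^k$ for $k\ge0$. For a word in the letters $1,2$, a bar denotes interchange of the letters. For positive integers $n_k$ to be chosen, define words

$$w_0=1,\qquad w_k=w_{k-1}(\overline w_{k-1})^{n_k}.$$

In this proof $L_k$ is the length of $w_k$, $I_0=\{0\}$, and $I_k=[L_{k-1},L_k)$ for $k\ge1$. The words converge to an infinite sequence $w$. The plan puts all effort in cell $w(t)$ at time $t$.

For $k\ge1$, let $x^k$ be the path that repeats $w_{k-1}$ forever. It agrees with $w$ before $I_k$ and disagrees with it throughout $I_k$. Component $k$ of the motion consists of the distinct time shifts of $x^k$, of which there are at most $L_{k-1}$. Give each of them probability

$$a_k=\frac{c_ke^{L_{k-1}}}{n_kL_{k-1}}.$$

With the remaining probability, the target's positions are independent fair coin tosses. The resulting mixture is strictly stationary.

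The path $x^k$ of component $k$ contributes exactly $c_k$ to the mean during $I_k$. Call these contributions *principal*. Let $\Delta(u)$ be the sum of all other contributions to $R_u$.

We first bound the nonprincipal contribution of component $k$. Write $P=L_{k-1}$. The sequence $w$ is a concatenation of copies of $w_k$ and $\overline w_k$. Each copy contains both $w_{k-1}$ and $\overline w_{k-1}$, starting at multiples of $P$. A path of period $P$ therefore receives exposure at least $1$ in each copy. In particular,

$$\zeta_t\ge\lfloor t/L_k\rfloor\quad\text{on component }k.\tag{19}$$

A shift different from $x^k$ also receives exposure at least $1$ in each of the $n_k$ copies of $\overline w_{k-1}$ in $I_k$. Along such a path,

$$S_0\le P+P\sum_{i\ge0}e^{-i}+(n_k+1)Pe^{-n_k}\sum_{i\ge0}e^{-i}\le5P.$$

On $[L_k,2L_k)$ the plan reads $\overline w_{k-1}(w_{k-1})^{n_k}$, so the same estimate gives $S_{L_k}\le5P$ along $x^k$ itself. The times before $I_k$ add at most $P$. Thus component $k$ contributes at most $6a_kL_{k-1}^2$ to $\Delta(0)$.

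Now choose $n_1,n_2,\dots$ in turn, each so large that:

1. $6a_kL_{k-1}^2\le4^{-k}$;
2. the coin-tossing component and the components $i<k$ together contribute at most $4^{-k}$ to $R_{L_k}$.

The first requirement also makes the assigned probabilities sum to less than one. The second can be met, whatever the later choices, by (19) and the fact that coin tossing has nondetection probability $((1+e^{-1})/2)^{t+1}$.

For $u\in I_k$ with $k\ge2$, these requirements give

$$\Delta(u)\le4^{-(k-1)}+\sum_{i\ge k-1}4^{-i}\le12\cdot4^{-k}\le c_k.$$

For $k=0,1$ we have $\Delta(u)\le\frac13+\frac{e+1}{e-1}<3\le c_k$. In particular $2K\le M[\psi]\le2K+3$.

At a time $u\in I_k$, every path $x^j$ with $j>k$ is in the searched cell. That cell therefore has $d\ge\sum_{j>k}c_j=2c_k$. The other cell has $d\le c_k+\Delta(u)\le2c_k$. Hence the plan is critical. Equal division of effort has mean $1/(e^{1/2}-1)<2$. ∎
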